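# A Best-Case Perspective on Linear Regression at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a linear model depends on the distribution of its covariates, which a learner can influence by choosing features. Gaussian covariates are known to be almost the easiest case in expectation. We show that this holds for the whole distribution of the error. For any covariate distribution in dimension $p\ge2$, any sample size $n\ge p$ and any confidence level, the minimax quantile risk is at least $c$ times the Gaussian one. The factor $c$ is bounded below by an absolute constant. It tends to $1$ as $p$ and $n-p$ grow, uniformly in the confidence level. We also show that the Gaussian Chernoff bound on the probability of a small error holds unchanged for every covariate distribution, on both sides of the interpolation threshold. Only finite second moments are assumed.

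## 1 Introduction

Many learning methods fit a linear predictor on top of a fixed representation. The representation determines the covariate distribution, and hence how much label noise is amplified. It is natural to ask how well the best possible $p$-dimensional representation can do with $n$ independent samples.

In expectation the answer is known almost exactly. With noise variance $\sigma^2$, ridgeless regression has expected excess risk at least $\sigma^2\min(n,p)/(|n-p|+1)$ under every non-degenerate distribution (Mourtada, 2022; Holzmüller, 2021). Gaussian covariates come close to this. However, the expectation can be dominated by rare samples, and near $n=p$ it can be infinite. Two possibilities therefore remain. Some distribution might give a small error on most samples. Some distribution might make large errors much rarer than the Gaussian does. Our contributions are as follows.

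- **Big picture:** For $n\ge p\ge2$, neither happens. The error under any covariate distribution stochastically dominates $c$ times the Gaussian error, where $c=\exp(-C\min(p,n-p+1)^{-1/5})$. Up to absolute constants, the smallest minimax excess risk at confidence $1-\delta\ge1/2$, over all distributions, is
$$\sigma^2\Big(\frac{n+1}{n-p+1}\,\delta^{-2/(n-p+1)}-1\Big).$$
- **Interpolation:** For $p\ge n$, every interpolating predictor pays $(1-o(1))\,\sigma^2 n/(p-n+1)$ with high probability as $n$ and $p-n$ grow. The failure probability has exactly the Gaussian rate function.
- **Techniques:** Both tails are controlled by comparing the sample with independent held-out points. The lower tail follows from a ratio inequality for determinants. For the upper tail, we stop sampling when a large error is still typical, and bound the probability that it survives the remaining points.

Section 2 reviews earlier work. Sections 3 and 4 define the problem and the Gaussian benchmark. Section 5 states the results and sketches the arguments. Complete proofs are in the Appendix.

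## 2 Related Work

**Bounds in expectation:** The risk of least squares under Gaussian design is classical (Breiman and Freedman, 1983). Mourtada (2022) proved the distribution-free minimax bound $\sigma^2p/(n-p+1)$. He noted that quantiles are harder to compare across distributions, and that the expectation says little about high confidence. Holzmüller (2021) extended the bound to interpolation, and Ghosh and Belkin (2023) treated near-interpolation.

**Bounds in probability:** Muthukumar et al. (2020) lower bound the error of interpolators with high probability, for sub-Gaussian or suitably bounded features. El Hanchi, Maddison and Erdogdu (2024) proved that least squares is minimax for the quantile risk under each fixed covariate distribution. Mourtada (2022) gave a distribution-free lower bound on the probability that the sample covariance has a small eigenvalue.

**Determinantal tools:** We use three known devices. These are the Cauchy–Binet averaging behind volume sampling (Dereziński and Warmuth, 2018), expected characteristic polynomials of rank-one sums (Marcus, Spielman and Srivastava, 2015), and Poisson sample sizes that make determinants commute with expectations (Dereziński, Liang and Mahoney, 2020).

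## 3 Regression Preliminaries

**Notation:** $M+t$ means $M$ plus $t$ times the identity. $e_r(M)$ is the $r$-th elementary symmetric polynomial of the eigenvalues of $M$. We write $(m)_j=m(m+1)\cdots(m+j-1)$. The letter $C$ denotes absolute constants that may change between lines. Throughout,
$$k=\min(n,p),\qquad m=|n-p|+1,\qquad \ell=\min(k,m),\qquad x_0=k/m .$$

### 3.1 Designs and excess risk

A *design* is a distribution $P$ of $X\in\mathbb R^p$ for which $\Sigma=\mathbb EXX^\top$ is finite and invertible. The excess risk of $\hat\beta$ over the best linear predictor $\beta$ is $\mathcal E(\hat\beta)=\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$.

Let $z_i=\Sigma^{-1/2}X_i$ be the whitened i.i.d. covariates. Put $M_j=\sum_{i\le j}z_iz_i^\top$, and let $Z$ have rows $z_1,\dots,z_n$. Set $S=Z^\top Z=M_n$ if $n\ge p$, and $S=ZZ^\top$ otherwise. For an independent standard Gaussian vector $g\in\mathbb R^k$, define
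$$R=g^\top S^{-1}g .$$
When $S$ is singular we set $R=\operatorname{tr}S^{-1}=\infty$.

### 3.2 Estimation and interpolation

The variable $R$ governs both regimes. Part (a) below is due to El Hanchi et al. (2024), and part (b) adapts an argument of Muthukumar et al. (2020). Appendix D includes the short proof.

**Proposition 3.1.** *Let $\varepsilon\sim N(0,1)$ be independent label noise and let $x>0$.*

*(a) If $n\ge p$ and $Y=X^\top\beta+\sigma\varepsilon$, then $\min_{\hat\beta}\sup_\beta\mathbb P(\mathcal E(\hat\beta)>\sigma^2x)=\mathbb P(R>x)$. The minimum is over all estimators.*

*(b) If $n\le p$ and $Y=f+\sigma\varepsilon$ for any square-integrable signal $f$, then every interpolating linear predictor satisfies $\mathbb P(\mathcal E(\hat\beta)>\sigma^2x)\ge\mathbb P(R>x)$. The error counts as infinite when no interpolant exists.*

For $n\ge p$, the minimax risk at confidence $1-\delta$ is therefore $\sigma^2Q_P(\delta)$, where
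$$Q_P(\delta)=\inf\{x:\mathbb P(R>x)\le\delta\}.$$

## 4 The Gaussian Benchmark

Under a centered Gaussian design, $S$ is a Wishart matrix. By Hotelling's $T^2$ theorem, $R$ then has the law of $F=\chi^2_k/\chi^2_m$, a ratio of independent chi-square variables. Define
$$I(x)=\frac{k+m}{2}\log\frac{1+x}{1+x_0}-\frac k2\log\frac{x}{x_0},\qquad I'(x)=\frac{mx-k}{2x(1+x)} .$$
This function decreases to $0$ at $x_0$ and increases afterwards. Let $\psi(b)=b-1+e^{-b}$, and note that $\psi(b)\ge b^2/(2+b)$ for $b\ge0$.

**Lemma 4.1.** *Let $b\ge0$.*

*(a) For $x\ge x_0$, we have $I(e^bx)\ge I(x)+\frac{mx}{2(1+x)}\psi(b)\ge I(x)+\frac\ell4\psi(b)$. Also $I(e^{-b}x_0)\ge\frac\ell4\psi(b)$.*

*(b) For $x\ge x_0$, we have $\mathbb P(F\ge x)\le e^{-I(x)}$.*

*(c) There is $0<\zeta\le C\ell^{-1/2}$ such that $\mathbb P(F\le x)\ge e^{-I(e^{-\zeta}x)}$ for all $x\le x_0$.*

## 5 Theoretical Results

We first bound the probability of a small error from above. We then bound the probability of a large error from below, and combine the two.

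### 5.1 Results for the Lower Tail

**Theorem 5.1.** *For all $n,p\ge1$, every design and every $0<x\le x_0$,*
$$\mathbb P(R\le x)\le e^{-I(x)},\qquad \mathbb P(\operatorname{tr}S^{-1}\le x)\le e^{-2I(x)} .$$

**Implications.** By Lemma 4.1(a), every interpolator has excess risk at least $e^{-b}\sigma^2n/(p-n+1)$, except with probability $e^{-\ell\psi(b)/4}$. The double descent peak is thus present on typical samples, whatever the features. The second inequality covers non-Gaussian noise. If the labels have conditional variance at least $\sigma^2$, an interpolator's error averaged over the labels is at least $\sigma^2\operatorname{tr}S^{-1}$.

**Proof sketch.** Given $S$, the Laplace transform of $R$ is the square root of a ratio of determinants. The next lemma bounds this ratio by a quantity that does not depend on the design. Optimizing the Chernoff bound then gives $I$.

**Lemma 5.2.** *For every design and every $t>0$,*
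$$\mathbb E\,\frac{\det S}{\det(S+t)}\le\frac1{L(t)},\qquad L(t)=\sum_{j=0}^k\binom kj\frac{t^j}{(m)_j}.$$

The first-order term at $t=0$ is $\mathbb E\operatorname{tr}S^{-1}\ge k/m$, which is the bound of Mourtada and Holzmüller.

### 5.2 Results for the Upper Tail

**Theorem 5.3.** *For all $n\ge p\ge2$, every design and every $x\ge x_0$,*
$$\mathbb P(R\ge x)\ge e^{-I(e^hx)},\qquad h=C\ell^{-1/5}.$$

**Implications.** Let $p/n\to\alpha\in(0,1)$ and fix $x>\alpha/(1-\alpha)$. Over all designs and estimators, the smallest worst-case probability of an error above $\sigma^2x$ is
$$\exp\Big(-\frac n2\,\mathrm{kl}\Big(\alpha\,\Big\|\,\frac{x}{1+x}\Big)+o(n)\Big),$$
where $\mathrm{kl}$ is the binary relative entropy. Gaussian design attains this exponent. The condition $p\ge2$ is necessary, since $X=\pm1$ gives $R=\chi^2_1/n$, which has no polynomial tail.

**Proof sketch.** Small thresholds $x$ are reached through the label noise alone. The main work is the following bound.

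**Proposition 5.4.** *There is an absolute constant $C_1$ with the following property. Let $n\ge p\ge2$, $x>0$ and $0<\eta\le1/2$. Put $\gamma=C_1(\eta^{-2}+\log p)/p$, and define $y$ by $1+y=e^{2\gamma}(1+(1+\eta)x)$. Then*
$$\mathbb P\big(R\ge(1-\eta)x\big)\ge e^{-C/\eta^2}m^{-2}e^{-I(y)} .$$

Its proof has three steps.

1. We add a small ridge and stop at a sample size $j$ where the error vector $w$ has $\|w\|^2\approx x$. The ridge prevents a single point from jumping far past this level.
2. A held-out point is compatible with $w$ with probability $\varphi(w)=\mathbb Ee^{-\langle z,w\rangle^2/2}$. For a fixed $w$ this may be exponentially small. A volume argument shows that for the actual error vector it is rarely much below the Gaussian value $(1+x)^{-1/2}$.
3. The remaining $n-j$ points cost a factor $\varphi(w)^{n-j}$. Any $j$ of the $n$ points could have come first, and Cauchy–Binet turns this freedom into a binomial gain. The product is the Gaussian rate.

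A simpler argument gives the optimal polynomial exponent in both regimes.

**Proposition 5.5.** *For all $n,p\ge2$, every design and $0<\epsilon\le1$,*
$$\mathbb P\big(\lambda_{\min}(S)\le16m\epsilon^2\big)\ge(\epsilon/48)^m .$$

### 5.3 Result for Every Confidence Level

**Theorem 5.6.** *Let $n\ge p\ge2$ and $c=\exp(-C\ell^{-1/5})$. Every design satisfies $\mathbb P(R>cx)\ge\mathbb P(F>x)$ for all $x>0$. Hence*
$$Q_P(\delta)\ge c\,Q_{\rm Gauss}(\delta)\qquad\text{for all }\delta\in(0,1).$$
*Moreover, for $\delta\le1/2$ and $x_\delta=\frac{n+1}{m}\delta^{-2/m}-1$,*
$$x_\delta/C\le\inf_PQ_P(\delta)\le e^2x_\delta .$$

The factor $c$ cannot be exactly $1$. For $n\ge p+2$, normalizing Gaussian rows to length $\sqrt p$ strictly lowers $\mathbb ER$, by Jensen's inequality.

### 5.4 Comparison to Prior Work and Discussions

**Interpolation:** The earlier bounds either hold for all designs in expectation (Holzmüller, 2021), or hold in probability under tail assumptions (Muthukumar et al., 2020). Theorem 5.1 holds for all designs in probability. By Lemma 4.1(c), it is sharp up to a factor $e^{C/\sqrt\ell}$ in the threshold.

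**Quantiles:** El Hanchi et al. (2024) characterize $Q_P$ for a given design, while Theorem 5.6 compares all designs. For $n\ge2p$, its constant-factor form at high confidence can also be derived from Mourtada's eigenvalue bound and chi-square tails. The new content is the constant $1-o(1)$ and the validity down to $n=p$.

**Smallest eigenvalue:** Mourtada (2022) proves $\mathbb P(\lambda_{\min}(M_n/n)\le t)\ge(t/C)^{n/2}$. Proposition 5.5 improves the exponent from $n/2$ to $(n-p+1)/2$. This is optimal, since $\mathbb P(F\ge x)$ decays like $x^{-m/2}$.

## 6 Discussions and Future Work

For $n\ge p\ge2$, no choice of features improves on Gaussian covariates by more than a constant factor at any confidence level. The possible gain vanishes as $p$ and $n-p$ grow.

Two questions remain open here. We do not identify the best factor $c$ when $\ell$ is bounded, and the exponent $1/5$ is probably not optimal. For $p>n$ we obtain the sharp lower tail and the polynomial exponent of the upper tail, but no analogue of Theorem 5.3. Our argument for that theorem adds independent rows, whereas the interpolation regime calls for adding columns, which may be dependent.

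## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *JASA*, 1983.
- M. Dereziński, F. Liang and M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.
- M. Dereziński and M. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.
- A. El Hanchi, C. Maddison and M. Erdogdu. Minimax linear regression under the quantile risk. *COLT*, 2024.
- N. Ghosh and M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. *SIAM J. Math. Data Sci.*, 2023.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. Math.*, 2015.
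- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
- V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.

## A Appendix Overview

- Appendix B proves Theorem 5.1 and then Lemma 5.2.
- Appendix C proves Theorem 5.3 and then Propositions 5.4 and 5.5.
- Appendix D proves Theorem 5.6, Lemma 4.1 and Proposition 3.1.

We use two standard identities. First, the determinant is affine under rank-one updates. By isotropy, $\mathbb E\det(A+s+zz^\top)=(1+\partial_s)\det(A+s)$ for any fixed symmetric $A$. Iterating gives
$$\mathbb E\det(A+M_j)=(1+\partial_s)^j\det(A+s)\big|_{s=0}. \tag{1}$$
In particular,
$$\mathbb E\det(M_j+t)=p!\sum_{i=0}^p\binom ji\frac{t^{p-i}}{(p-i)!}. \tag{2}$$

Second, let $M_J=\sum_{i\in J}z_iz_i^\top$. By Cauchy–Binet, $e_r(M_J)$ is the sum of the Gram determinants of the $r$-subsets of $J$. Averaging over the $j$-subsets $J$ of $\{1,\dots,N\}$ gives
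$$\operatorname{avg}_Je_r(M_J)=\frac{\binom jr}{\binom Nr}\,e_r(M_N). \tag{3}$$

## B More on the Lower Tail

### B.1 Proof of Theorem 5.1

Comparing coefficients shows that $tL''+(m+t)L'=kL$. The polynomial $L$ is a multiple of the Laguerre polynomial $L_k^{(m-1)}(-t)$, so its zeros are real and negative. Hence $\log L$ is concave on $[0,\infty)$. Writing $s=L'/L$, we get $L''/L\le s^2$, and so
$$ts^2+(m+t)s\ge k .$$
Thus $s(t)\ge\xi(t)$, where $\xi(t)$ is the positive root of $t\xi^2+(m+t)\xi=k$. This root decreases from $\xi(0)=x_0$, and its inverse function is $t=-2I'(\xi)$.

The case $x=x_0$ is trivial. For $x<x_0$, put $T=-2I'(x)>0$. Integration by parts gives
$$\log L(T)\ge\int_0^T\xi(t)\,dt=Tx-2\int_x^{x_0}I'(\xi)\,d\xi=Tx+2I(x).$$
By Markov's inequality, Jensen's inequality and Lemma 5.2,
$$\mathbb P(R\le x)\le e^{Tx/2}\,\mathbb Ee^{-TR/2}=e^{Tx/2}\,\mathbb E\sqrt{\frac{\det S}{\det(S+T)}}\le\frac{e^{Tx/2}}{\sqrt{L(T)}}\le e^{-I(x)} .$$
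Similarly, $e^{-T\operatorname{tr}S^{-1}}\le\det S/\det(S+T)$ gives $\mathbb P(\operatorname{tr}S^{-1}\le x)\le e^{Tx}/L(T)\le e^{-2I(x)}$. ∎

### B.2 Proof of Lemma 5.2

In each regime we find constants $c_a,d_a>0$ and random variables $D_a\ge0$ with three properties:

- $\mathbb ED_a\le d_a$;
- $\sum_ac_a/d_a=L(t)$;
- $\det(S+t)/\det S=\sum_ac_a/D_a$ whenever $S$ is invertible.

We set every $D_a$ to $0$ when $S$ is singular. Cauchy–Schwarz then gives
$$\frac{\det S}{\det(S+t)}\le\frac1{L(t)^2}\sum_a\frac{c_aD_a}{d_a^2},$$
and taking expectations proves the lemma.

**Case 1: $n<p$.** For $J\subseteq\{1,\dots,n\}$ with $|J|=j$, take $c_J=t^j$ and $D_J=\det S/\det S_{J^cJ^c}$. The third property is the expansion of $\det(S+t)$ in principal minors.

Condition on the rows outside $J$. If they are linearly dependent, then $D_J=0$. Otherwise their orthogonal complement has dimension $m-1+j$, and $D_J$ is at most the Gram determinant of the projections of the rows in $J$ onto it. These projections are i.i.d. and isotropic. Apply (2) in dimension $m-1+j$ and read off the term $i=j$. The expected Gram determinant is $(m)_j$. Taking $d_J=(m)_j$ gives the first two properties.

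**Case 2: $n\ge p$.** Draw further points $z_{n+1},z_{n+2},\dots$. For $j\ge0$, take
$$c_j=e^{-t}\frac{t^j}{j!},\qquad D_j=\frac{\det M_n}{\mathbb E[\det M_{n+j}\mid M_n]},\qquad d_j=\frac{\binom np}{\binom{n+j}p}.$$
By (1) and Taylor's formula,
$$\sum_jc_j\,\mathbb E[\det M_{n+j}\mid M_n]=e^{t\partial_s}\det(M_n+s)\big|_{s=0}=\det(M_n+t). \tag{4}$$
This is the third property. Conditional Jensen, exchangeability and (3) give the first:
$$\mathbb ED_j\le\mathbb E\,\frac{\det M_n}{\det M_{n+j}}\le d_j,$$
with the convention $0/0=0$. Finally, (2) shows that $1/d_j=\mathbb E\det M_{n+j}/\mathbb E\det M_n$. Taking expectations in (4) and using (2) again,
$$\sum_j\frac{c_j}{d_j}=\frac{\mathbb E\det(M_n+t)}{\mathbb E\det M_n}=\sum_{i=0}^p\frac{\binom n{p-i}}{\binom np}\frac{t^i}{i!}=L(t). \qquad ∎$$

## C More on the Upper Tail

In Sections C.1 to C.3 we have $n\ge p\ge2$, so $k=p$ and $p+m=n+1$.

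### C.1 Proof of Theorem 5.3

Put $\eta=\eta_0\ell^{-1/5}$, where the absolute constant $\eta_0\le1/2$ is fixed in Case 1. Later constants may depend on $\eta_0$. Since $\psi(A\eta)\ge A^2\eta^2/(2+A)$, any requirement $\psi(b)\ge C\eta^2$ can be met with $b=O(\eta)$.

**Case 1: $x_0\le x\le\eta$.** Let $\theta=g/\|g\|$, which is independent of $\|g\|$. By Cauchy–Schwarz, $R\ge\|g\|^2/(\theta^\top M_n\theta)$. The denominator has mean $n\le m(1+x_0)\le e^\eta m$. By Markov's inequality, it is at most $e^{2\eta}m$ with probability at least $1-e^{-\eta}\ge\eta/2$. Hence
$$\mathbb P(R\ge x)\ge\frac\eta2\,\mathbb P(\chi_p^2\ge e^{2\eta}mx).$$

The variable $\log(\chi_p^2/p)$ has density $\zeta_p^{-1}\exp(-\frac p2(e^s-1-s))$. Since $e^s-1-s\ge\psi(|s|)$, we have $\zeta_p\le C/\sqrt p$. The elementary tail estimate (7) of Section D.2 gives
$$\mathbb P(\chi_p^2\ge e^{2\eta}mx)\ge e^{-H(a)},\qquad a=e^{2\eta+\zeta_p}x,\qquad H(a)=\tfrac12\Big(ma-p-p\log\frac a{x_0}\Big).$$
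As $\zeta_p$ is bounded by an absolute constant, we can fix $\eta_0$ so that $a\le1/2$. We have $H(x_0)=0$ and
$$\frac{d}{da}\,I\Big(\frac a{1-a}\Big)=\frac{ma/(1-a)-p}{2a}\ge\frac{ma-p}{2a}=H'(a).$$
So $H(a)\le I(y)$ for $y=a/(1-a)$, and $x\le y\le e^{C\eta}x$. Finally, $\log(2/\eta)\le C\ell\eta^2$. Lemma 4.1(a) therefore gives $\frac\eta2e^{-I(y)}\ge e^{-I(e^by)}$ for some $b=O(\eta)$.

**Case 2: $x\ge\max(x_0,\eta)$.** Apply Proposition 5.4 with $x/(1-\eta)$ in place of $x$. Since $p\ge\ell$, we have $\gamma\le C\ell^{-3/5}\le C\eta^3$. Therefore
$$y=e^{2\gamma}\frac{1+\eta}{1-\eta}\,x+e^{2\gamma}-1\in[x,\,e^{C\eta}x].$$
Since $m\ge\ell$, we also have $\eta^{-2}+\log m\le Cm^{2/5}\le Cm\eta^3$. Hence
$$\mathbb P(R\ge x)\ge\exp\big(-I(y)-Cm\eta^3\big).$$
Lemma 4.1(a) gives $I(e^by)\ge I(y)+\frac{m\eta}4\psi(b)$. Some $b=O(\eta)$ absorbs the term $Cm\eta^3$.

In both cases $\mathbb P(R\ge x)\ge e^{-I(e^{C\eta}x)}$. ∎

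### C.2 Proof of Proposition 5.4

Set
$$t=\frac1{2x},\qquad w_j=(M_j+t)^{-1/2}g,\qquad V_j=\operatorname{tr}(M_j+t)^{-1},$$
$$\varphi(w)=\mathbb Ee^{-\langle z,w\rangle^2/2},\qquad u=(1+y)^{-1/2}.$$
Then $\|w_n\|^2\le R$. Given the sample, $w_j$ has density
$$(2\pi)^{-p/2}\det(M_j+t)^{1/2}\,e^{-t\|w\|^2/2}\prod_{i\le j}e^{-\langle z_i,w\rangle^2/2}. \tag{5}$$

Call a positive semidefinite matrix $M$ *critical* if the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $(M+t)^{-1}$ satisfy
$$\sum_{i\ge2}\lambda_i\le x\le\sum_{i\ge1}\lambda_i .$$
Let $E_j$ be the event that $M_j$ is critical. We use three lemmas, proved in Section C.3.

**Lemma C.1.** *On $E_j$, the conditional probability that $\big|\|w_j\|^2-x\big|\le\eta x$ is at least $\kappa=e^{-C_0/\eta^2}$, for an absolute constant $C_0$.*

**Lemma C.2.** *For $j\ge1$, $\;\mathbb P\big(\|w_j\|^2\le(1+\eta)x,\ \varphi(w_j)\le u\big)\le3e^{-2\gamma j/3}$.*

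**Lemma C.3.** *Let $p-1\le j\le n$, and let $A$ be a Borel set on which $\varphi\ge u$. With $\rho=\binom n{p-1}/\binom j{p-1}$,*
$$\mathbb P(w_n\in A)\ge u^{n-j}\sqrt{\rho/2}\;\mathbb P(E_j,\ w_j\in A).$$

Suppose first that $\mathbb P(V_n\ge x)\ge1/2$. Given the sample, $\|w_n\|^2$ has mean $V_n$ and second moment at most $3V_n^2$. The Paley–Zygmund inequality gives $\mathbb P(R\ge(1-\eta)x)\ge\eta^2/6$. This suffices because $I\ge0$.

Now suppose that $\mathbb P(V_n<x)>1/2$. The matrix $M_{p-1}$ is singular, so $V_{p-1}\ge1/t>x$. Whenever $V_n<x$, some $j\in\{p-1,\dots,n-1\}$ therefore has $V_j\ge x>V_{j+1}$. By eigenvalue interlacing, $V_{j+1}$ is at least the sum of all eigenvalues of $(M_j+t)^{-1}$ except the largest. So $E_j$ holds, and
$$\sum_{j=p-1}^{n-1}\mathbb P(E_j)\ge\frac12 .$$

We may assume $C_1\ge1$, so $\gamma\ge1/p$. Using $p-1\ge p/2$ and taking $C_1$ large enough,
$$\sum_{j\ge p-1}3e^{-2\gamma j/3}\le9p\,e^{-\gamma p/3}\le\frac\kappa4 .$$
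Let $A=\{w:\|w\|^2\ge(1-\eta)x,\ \varphi(w)>u\}$. Lemmas C.1 and C.2 give
$$\sum_{j=p-1}^{n-1}\mathbb P(E_j,\ w_j\in A)\ge\frac\kappa2-\frac\kappa4 .$$
There are $m$ terms, so one of them is at least $\kappa/(4m)$. For that $j$, Lemma C.3 yields
$$\mathbb P\big(R\ge(1-\eta)x\big)\ge\frac{\kappa}{4\sqrt2\,m}\sqrt{\rho\,v^{\,n-j}},\qquad v=u^2=\frac1{1+y}. \tag{6}$$

It remains to remove $j$. The binomial probability $\binom j{p-1}v^{j-p+1}(1-v)^{p-1}$ is at most $1$. Hence
$$\rho\,v^{\,n-j}\ge\binom n{p-1}v^m(1-v)^{p-1}\ge\frac p{p+m}\binom{p+m}p\frac{y^p}{(1+y)^{p+m}} .$$
We have $p/(p+m)\ge1/(2m)$. Stirling's formula and the definition of $I$ give
$$\binom{p+m}p\ge\frac1{C\sqrt m}\cdot\frac{(p+m)^{p+m}}{p^pm^m},\qquad e^{-2I(y)}=\frac{(p+m)^{p+m}}{p^pm^m}\cdot\frac{y^p}{(1+y)^{p+m}} .$$
Thus $\rho\,v^{n-j}\ge e^{-2I(y)}/(Cm^2)$. Substituting into (6) completes the proof. ∎

### C.3 Proofs of the three lemmas

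**Proof of Lemma C.1.** Given the sample, $\|w_j\|^2$ has the law of $W=\lambda_1g_1^2+W'$, where $W'=\sum_{i\ge2}\lambda_ig_i^2$. Here $\lambda_1\le2x$, $\mathbb EW'\le x$ and $x\le\mathbb EW\le x+\lambda_1$.

If $\lambda_1\le\eta^2x/16$, then
$$\mathbb E(W-x)^2\le2\lambda_1(x+\lambda_1)+\lambda_1^2\le3\lambda_1x .$$
Chebyshev's inequality gives probability at least $13/16$.

Otherwise, Markov's inequality gives $W'\le(1+\eta/2)x$ with probability at least $\eta/3$. For such $W'$, it suffices that
$$\lambda_1g_1^2\in\big[(1+\eta/2)x-W',\ (1+\eta)x-W'\big].$$
This asks $g_1^2$ to lie in a subinterval of $[0,32/\eta^2]$ of length at least $\eta/4$. On that range the $\chi_1^2$ density is at least $\eta e^{-16/\eta^2}/\sqrt{64\pi}$. The product of the three bounds is at least $e^{-C_0/\eta^2}$. ∎

**Proof of Lemma C.2.** Put $r=(1+\eta)x$, so that $tr\le1$ and $u\sqrt{1+r}=e^{-\gamma}$. Let $\Delta=\mathbb E\det(M_j+t)$. By (2), $\Delta/p!$ is the coefficient of $s^p$ in $(1+s)^je^{ts}$. All coefficients are nonnegative, so
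$$\Delta\le e\,p!\,r^{-p}(1+r)^j .$$

Let $\Lambda=e^{2\gamma j/3}$. The event $\det(M_j+t)>\Lambda\Delta$ has probability at most $1/\Lambda$. On its complement, bound the determinant in (5) by $\Lambda\Delta$. The product in (5) has expectation $\varphi(w)^j$, which is at most $u^j$ on the set in question. That set lies in a ball of volume $(\pi r)^{p/2}/\Gamma(p/2+1)$. So the probability is at most
$$\frac1\Lambda+\sqrt{\Lambda\Delta}\;u^j\,\frac{(r/2)^{p/2}}{\Gamma(p/2+1)}\le\frac1\Lambda+\sqrt{e\Lambda}\,e^{-\gamma j}\le3e^{-2\gamma j/3}.$$
The first inequality uses $p!\le2^p\,\Gamma(p/2+1)^2$, a consequence of the duplication formula. ∎

**Proof of Lemma C.3.** Let $D(M)=e_p(M)+t\,e_{p-1}(M)$, so that $D(M)\le\det(M+t)$. Suppose $M$ is critical, with eigenvalues $\mu_1\le\dots\le\mu_p$ and $\lambda_i=1/(\mu_i+t)$. Then
$$D(M)\ge(\mu_1+t)\prod_{i\ge2}\mu_i=\det(M+t)\prod_{i\ge2}(1-t\lambda_i)\ge(1-tx)\det(M+t)=\tfrac12\det(M+t).$$

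Let $J$ range over the $j$-subsets of $\{1,\dots,n\}$, and let $\mathbf 1_J$ indicate that $M_J$ is critical. Since $\binom jp/\binom np\le1/\rho$, identity (3) gives $D(M_n)\ge\rho\operatorname{avg}_JD(M_J)$. By concavity of the square root,
$$\det(M_n+t)^{1/2}\ge\sqrt{\rho/2}\;\operatorname{avg}_J\big[\mathbf 1_J\det(M_J+t)^{1/2}\big].$$
Insert this into the density (5) of $w_n$ and take expectations for fixed $w$. For each $J$, the points outside $J$ are independent of those in $J$ and contribute $\varphi(w)^{n-j}$. The remaining factor is the density of $w_j$ restricted to $E_j$. Integrating over $A$ proves the lemma. ∎

### C.4 Proof of Proposition 5.5

**Case 1: $n\ge p$.** Condition on $p-2$ rows and choose a plane orthogonal to them. The other $m+1$ rows project to i.i.d. isotropic vectors in this plane. Each has norm at most $2$ with probability at least $1/2$.

Partition the lines through the origin into $B=\lceil\pi/\epsilon\rceil\le5/\epsilon$ sectors of angle at most $\epsilon$. Assign the zero vector to any sector. By convexity, all projections are short and lie in one sector with probability at least $B(2B)^{-m-1}\ge(\epsilon/20)^m$. The unit vector $\theta$ in the plane orthogonal to that sector's bisector then satisfies $\theta^\top M_n\theta\le(m+1)\epsilon^2$.

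**Case 2: $n<p$.** Condition on $z_3,\dots,z_n$. If they are dependent, $S$ is singular. Otherwise project $z_1,z_2$ onto their orthogonal complement, which has dimension $m+1$. Each projection has squared norm at most $2(m+1)$ with probability at least $1/2$.

Comparing volumes in a spherical shell, the unit sphere has an $\epsilon$-net of size
$$B\le2(m+1)(1+2/\epsilon)^m\le(12/\epsilon)^m.$$
Assign each direction to its nearest net point, and the zero vector to any net point. Both projections are short and share a net point with probability at least $1/(4B)\ge(\epsilon/48)^m$. In that case either $S$ is singular, or $z_1$ is within squared distance $8(m+1)\epsilon^2\le16m\epsilon^2$ of the span of the other rows. This squared distance bounds $\lambda_{\min}(S)$ from above. ∎

## D More on Quantiles

### D.1 Proof of Theorem 5.6

Take $c=e^{-h-\zeta}$, with $h$ from Theorem 5.3 and $\zeta$ from Lemma 4.1.

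If $x\le e^hx_0$, then Theorem 5.1 and Lemma 4.1(c) give
$$\mathbb P(R\le cx)\le e^{-I(cx)}\le\mathbb P(F\le e^{-h}x)\le\mathbb P(F\le x).$$
If $x>e^hx_0$, then Theorem 5.3 and Lemma 4.1(b) give
$$\mathbb P(R>cx)\ge\mathbb P(R\ge e^{-h}x)\ge e^{-I(x)}\ge\mathbb P(F>x).$$
This proves the first claim.

For the second, note that $x_\delta>x_0$ and $\log(1/\delta)=\frac m2\log\frac{1+x_\delta}{1+x_0}$. Using $\log s\le s-1$,
$$0<\log\frac1\delta-I(x_\delta)=\frac p2\log\frac{x_\delta(1+x_0)}{x_0(1+x_\delta)}\le\frac{mx_\delta}{2(1+x_\delta)} .$$
Since $\psi(2)>1$, Lemma 4.1(a) gives $I(e^2x_\delta)\ge\log(1/\delta)$. So $Q_{\rm Gauss}(\delta)\le e^2x_\delta$.

For the lower bound, suppose first that $x_\delta\ge e^hx_0$. Theorem 5.3 gives $\mathbb P(R\ge e^{-h}x_\delta)\ge e^{-I(x_\delta)}>\delta$, so $Q_P(\delta)\ge e^{-h}x_\delta$. Otherwise, Theorem 5.1 gives $\mathbb P(R\le e^{-4}x_0)\le e^{-\psi(4)/4}<1/2$. Then $Q_P(\delta)\ge e^{-4}x_0\ge e^{-4-h}x_\delta$. ∎

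### D.2 Proof of Lemma 4.1

(a) For $x\ge x_0$ we have $k\le mx$, so
$$\frac d{db}I(e^bx)=\frac{mxe^b-k}{2(1+xe^b)}\ge\frac{mx}{2(1+x)}(1-e^{-b}).$$
Likewise, $\frac d{db}I(e^{-b}x_0)\ge\frac{k}{2(1+x_0)}(1-e^{-b})$. Integrate, and use $\frac{mx}{1+x}\ge\frac k{1+x_0}=\frac{km}{k+m}\ge\frac\ell2$.

(b), (c) Let $U$ have density $e^{-G}/\zeta$, where $G$ is convex with minimum $G(0)=0$. Then for $s\ge0$,
$$e^{-G(s+\zeta)}\le\mathbb P(U\ge s)\le e^{-G(s)}. \tag{7}$$
The left inequality comes from integrating over $[s,s+\zeta]$. The right one follows from $G(s+r)\ge G(s)+G(r)$ for $r\ge0$.

The variable $U=\log(F/x_0)$ has such a density, with $G(s)=I(x_0e^s)$. By (a),
$$\zeta\le2\int_0^\infty e^{-\ell\psi(b)/4}\,db\le C\ell^{-1/2}.$$
Applying (7) to $U$ and to $-U$ gives (b) and (c). ∎

### D.3 Proof of Proposition 3.1

We work in whitened coordinates. We use Anderson's (1955) inequality: translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set.

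(a) When $M_n$ is invertible, the least squares error vector is conditionally $N(0,\sigma^2M_n^{-1})$. This gives the upper bound. For the lower bound, give $\beta$ independent $N(0,\sigma^2/t)$ coordinates. The posterior is Gaussian with covariance $\sigma^2(M_n+t)^{-1}$. By Anderson's inequality, any estimator has error above $\sigma^2x$ with average probability at least $\mathbb P(g^\top(M_n+t)^{-1}g>x)$. This increases to $\mathbb P(R>x)$ as $t\downarrow0$.

(b) If $ZZ^\top$ is singular, then almost surely no interpolant exists. Otherwise, let $r$ be the vector of training residuals of the best linear predictor $\beta$. Every interpolant solves $Z(\hat\beta-\beta)=r$, so $\mathcal E(\hat\beta)\ge r^\top(ZZ^\top)^{-1}r$. Given the covariates and signals, $r$ is a translate of $\sigma$ times a standard Gaussian vector. Anderson's inequality completes the proof. ∎
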